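\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the central limit theorems for randomized pivots
of short and long memory linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the theorems of
Cs\"org\H{o}, Nasari and Ould-Haye on the asymptotic normality of a
randomized pivot for the mean of a linear process and of its Studentized
version. One application of the Efron--Stein inequality controls the
multinomial weights, and the Studentizing sequence is treated as an average
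of squares. The proof needs no sign condition on the autocovariances, uses
two moments of the innovations instead of four, and admits bandwidths
$q=o(n)$ instead of $q=O(n^{1/2})$.
\end{abstract}

\section{Introduction and background}\label{intro}

In 2013, Cs\"org\H{o}, Nasari and Ould-Haye \cite{CNO} proposed to base
inference about the mean $\mu$ of a linear process on the randomized sum
\begin{equation}\label{sum}
S_n:=\sum_{i=1}^n \big|w_i^{(n)}-1\big|\,(X_i-\mu),
\end{equation}
whose multinomial weights $w_i^{(n)}$ are generated independently of the
data. For i.i.d.\ data the construction is due to Cs\"org\H{o} and Nasari
\cite{CN}. The main result of \cite{CNO} is a central limit theorem (CLT) for
$S_n$, given the weights, that covers both short and long memory. It comes in
two forms. In their Theorem 2.1, $S_n$ is divided by its conditional standard
deviation, and in their Theorem 2.2 by an estimate of it. Our numbering and
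comparisons refer to the arXiv text of \cite{CNO}; we have not examined the
proofs in the journal version.

In \cite{CNO} the first form is derived from a CLT of Abadir \emph{et al}.\
\cite{ADGK} and from explicit formulas for mixed absolute moments of up to
four weights. Most of the work lies in the second form. There, the consistency
of the Bartlett variance estimator is quoted from Giraitis \emph{et al}.\
\cite{GKLT}. The products of the weights are then replaced by their means, lag
by lag, with the help of two modified sample autocovariances and a fourth
order moment expansion.

The present proof of both forms uses neither of the two quoted theorems, and
it computes no fourth moments of the weights or of the data. It rests on two
observations. First, the conditional variance is a positive semidefinite
quadratic form in the coefficients of (\ref{sum}), and one multinomial draw
moves one coefficient by one unit. The Efron--Stein inequality therefore shows
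that this variance is close to its mean. Second, there is no need to remove
the weights from the Studentizing sequence. Up to scaling and negligible
terms, that sequence is the average of the squares of one linear process, and
an elementary law of large numbers applies to it.

The individual tools are known. Conditioning on the weights and passing to
subsequences is the approach of \cite{CNO}. The reduction of a CLT for a linear
process to the smallness of the coefficients of its innovations is classical
(cf.\ Ibragimov and Linnik \cite[Theorem 18.6.5]{IL} and, for weighted sums,
\cite{PU,ADGK}). So is the representation of Bartlett-type estimators by
squared block sums (cf.\ K\"unsch \cite{Kunsch} and, for a recent use under
long memory, Ben Hariz \cite[Section 3.1]{BH}). Treating the diagonal of a
quadratic form separately is a standard way to avoid fourth moments (cf.\
Hannan and Heyde \cite{HH} and Phillips and Solo \cite{PS}). Our contribution
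is to combine these tools through the two observations above.

The closest later work that we know of is by Nasari and Ould-Haye \cite{NO}.
They obtain CLTs, with no sign condition on the autocovariances, for a
different pivot, whose normalizer involves the weights only through their
moments. Their Studentized CLT also assumes four moments and $q=O(n^{1/2})$.
Longla and Peligrad \cite{LP} and Hamadou \emph{et al}.\ \cite{HLMH} use
i.i.d.\ weights whose variability dominates the dependence in the data, a
regime that does not include (\ref{sum}).

Section \ref{main} defines the pivots and states the two CLTs. Sections
\ref{ci} and \ref{boot} record what the argument gives for confidence
intervals and for the bootstrap. Section \ref{proofs} contains all the proofs.

\section{CLT for randomized pivots under a finite second moment}\label{main}

Let $\zeta_k$, $k\in\mathbb Z$, be i.i.d.\ with $E\zeta_1=0$ and
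$0<E\zeta_1^2<\infty$, and consider the linear process
\begin{equation}\label{linear}
X_i=\mu+\sum_{k=0}^{\infty}a_k\zeta_{i-k},\quad i\in\mathbb Z,
\qquad\text{where } 0<\sum_{k=0}^\infty a_k^2<\infty .
\end{equation}
We put $a_k=0$ for $k<0$, $\gamma_h:=\Cov(X_0,X_h)$,
$\bar X_n:=n^{-1}\sum_{i=1}^nX_i$, and
\[
\bar\gamma_h=\bar\gamma_{-h}:=\frac1n\sum_{j=1}^{n-h}
(X_j-\bar X_n)(X_{j+h}-\bar X_n),\qquad 0\le h<n .
\]
The vector $(w_1^{(n)},\dots,w_n^{(n)})$ is
multinomial$(n;1/n,\dots,1/n)$ and independent of the $\zeta_k$.

\medskip\noindent
\textbf{Notations.} As in \cite{CNO}, $P_X$, $P_w$ and $P_{X,w}$ refer to the
process, to the weights and to both jointly, while $P_{X|w}$ is conditional on
the weights. The standard normal distribution function is $\Phi$. Suppressing
the dependence on $n$, we write
\begin{equation}\label{V}
u_i:=\big|w_i^{(n)}-1\big|,\qquad
V_m:=\sum_{i,j=1}^m u_iu_j\gamma_{i-j},\qquad 1\le m\le n .
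\end{equation}

Thus $V_n$ is the conditional variance of $S_n$. Its estimate, for an integer
bandwidth $1\le q<n$ and a memory parameter $d$, is
\begin{equation}\label{D}
D_n(d):=\Big(\frac nq\Big)^{1+2d}
\Big\{\frac qn\,\bar\gamma_0\sum_{j=1}^nu_j^2
+2\sum_{h=1}^q\bar\gamma_h\sum_{j=1}^{q-h}u_ju_{j+h}\Big\}.
\end{equation}
The pivots are
\begin{equation}\label{G}
G_n:=\frac{S_n}{\sqrt{V_n}},\qquad
G_n^{stu}(d):=\frac{S_n}{\sqrt{D_n(d)}} .
\end{equation}
They are exactly (2.6) and (2.7) of \cite{CNO}, with numerators and
denominators multiplied by $n$. A pivot is set to $0$ if the quantity under
its root is not positive. The proofs show that this has probability tending to
zero.

\begin{thm}\label{thm1}
For every linear process (\ref{linear}) and every $t\in\mathbb R$, as
$n\to\infty$,
\begin{equation}\label{cond}
P_{X|w}(G_n\le t)\longrightarrow\Phi(t)\quad\text{in probability-}P_w,
\end{equation}
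and hence
\begin{equation}\label{uncond}
P_{X,w}(G_n\le t)\longrightarrow\Phi(t).
\end{equation}
\end{thm}

\begin{remark}
This contains both parts of Theorem 2.1 of \cite{CNO}. Part (A) there assumes
that all $\gamma_h\ge0$. Part (B) assumes that $\sum_k|a_k|<\infty$ and
$\gamma_0+8e^{-2}\sum_{h\ge1}\gamma_h\neq0$.
\end{remark}

The Studentized form reads as follows.

\begin{thm}\label{thm2}
Let $\{X_i\}$ be as in (\ref{linear}), and let $q=q_n\to\infty$ with $q=o(n)$.

\noindent
(A) If $\sum_k|a_k|<\infty$, then (\ref{cond}) and (\ref{uncond}) hold with
$G_n^{stu}(0)$ in place of $G_n$.

\noindent
(B) If $a_k\sim ck^{d-1}$ as $k\to\infty$, with $c>0$ and $0<d<1/2$, then
(\ref{cond}) and (\ref{uncond}) hold with $G_n^{stu}(d)$ in place of $G_n$.
They also hold with $G_n^{stu}(\hat d)$, for any estimator $\hat d$ that
satisfies $\hat d-d=o_{P_X}(1/\log n)$.
\end{thm}

\begin{remark}
Theorem 2.2 of \cite{CNO} is the special case in which $E\zeta_1^4<\infty$,
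all $\gamma_h\ge0$, and $q=O(n^{1/2})$.
\end{remark}

\section{Randomized confidence intervals for $\mu$}\label{ci}

The intervals (3.1) and (3.2) of \cite{CNO} remain valid under the weaker
assumptions. Let $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha/2)$.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm2}, with $\hat d:=0$ in case (A), the
probability that $\mu$ lies between the two points
\[
\Big(\sum_{i=1}^nu_iX_i\pm z\,D_n^{1/2}(\hat d)\Big)\Big/\sum_{i=1}^nu_i
\]
tends to $1-\alpha$. This holds for $P_{X,w}$ and, in probability-$P_w$, for
$P_{X|w}$.
\end{corollary}

\section{On the bootstrapped sum}\label{boot}

Section 5 of \cite{CNO} considers the signed weights
$\tilde u_i:=w_i^{(n)}-1$ and the statistics
\[
T_n^*:=\frac{\sum_{i=1}^n\tilde u_iX_i}
{\big(\sum_{i,j=1}^n\tilde u_i\tilde u_j\gamma_{i-j}\big)^{1/2}},\qquad
T_n^{*stu}:=\frac{\sum_{i=1}^n\tilde u_iX_i}
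{\big(\bar\gamma_0\sum_{i=1}^n\tilde u_i^2\big)^{1/2}} .
\]
Theorems 5.1 and 5.2 there give their asymptotic normality when
$\sum_k|a_k|<\infty$ and, for $T_n^{*stu}$, $E\zeta_1^4<\infty$. Our argument
needs neither condition.

\begin{thm}\label{thm3}
For every linear process (\ref{linear}), both (\ref{cond}) and (\ref{uncond})
hold with $T_n^*$ or $T_n^{*stu}$ in place of $G_n$.
\end{thm}

\begin{remark}
The common numerator is of order $n^{1/2}$ whatever the memory. The degeneracy
under long memory discussed in Remark 5.1 of \cite{CNO} therefore concerns this
numerator divided by $n^{1/2+d}$, and not $T_n^*$ itself.
\end{remark}

\section{Proofs}\label{proofs}

Besides elementary facts, we use L\'evy's continuity theorem, the $L^1$ law of
large numbers for i.i.d.\ variables, the Poisson limit of multinomial counts,
and the Efron--Stein inequality (\cite{ES,Steele}; see
\cite[Theorem 3.1]{BLM}). The latter states that if $F$ and $F_1,\dots,F_n$ are
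square integrable functions of independent variables $I_1,\dots,I_n$, and $F_r$
does not depend on $I_r$, then
\begin{equation}\label{ES}
\Var F\le\sum_{r=1}^nE(F-F_r)^2 .
\end{equation}

We may take $\mu=0$ and, on rescaling the $a_k$, $E\zeta_1^2=1$. The symbols
$E$, $o_P$ and $O_P$ refer to $P_{X,w}$. Put $\theta:=4e^{-2}\in(0,1)$ and
\[
\lambda_m:=\sum_{|h|<m}|\gamma_h|,\qquad
\sigma_m^2:=\Var\sum_{i=1}^mX_i,\qquad
v_m:=(1-\theta)m\gamma_0+\theta\sigma_m^2 .
\]
The Cauchy--Schwarz inequality gives $\gamma_h=\sum_ka_ka_{k+h}\to0$, and also
$Eu_iu_j\le Eu_1^2=1-1/n$. Hence
\begin{equation}\label{basic}
\lambda_m=o(m),\qquad \sigma_m^2\le m\lambda_m,\qquad m=O(v_m),\qquad
0\le Eu_iu_j\le1 .
\end{equation}

\subsection*{Proof of Theorem \ref{thm1}}

We first show that, whenever $m=m_n\le n$ and $m\to\infty$,
\begin{equation}\label{conc}
EV_m/v_m\to1\qquad\text{and}\qquad V_m/v_m\to1\ \text{ in probability}.
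\end{equation}

The pair $(w_1^{(n)},w_2^{(n)})$ converges in distribution to a pair of
independent Poisson$(1)$ variables $\pi_1,\pi_2$, and
$E2^{w_1^{(n)}}=(1+1/n)^n\le e$ provides uniform integrability. So
$Eu_1u_2\to(E|\pi_1-1|)^2=(2/e)^2=\theta$. By exchangeability,
\[
EV_m=(Eu_1^2-Eu_1u_2)\,m\gamma_0+(Eu_1u_2)\,\sigma_m^2\sim v_m .
\]

To bound the variance, let $w_i^{(n)}$ count the occurrences of $i$ among
independent uniform draws $I_1,\dots,I_n$ from $\{1,\dots,n\}$. Write
$V_m=u^\top\Gamma u$, where $u=(u_1,\dots,u_m)^\top$ and
$\Gamma=(\gamma_{i-j})_{i,j\le m}$. The matrix $\Gamma$ is positive
semidefinite and its absolute row sums are at most $\lambda_m$, so
$|\Gamma x|^2\le\lambda_m\,x^\top\Gamma x$ for all $x$. Let $u'$ and $V'$ be the
values of $u$ and $V_m$ when the last draw is not counted. If $I_n>m$, then
$u=u'$. If $I_n=i\le m$, then $u-u'$ is plus or minus the $i$th unit vector,
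and
\[
V_m-V'=\pm2(\Gamma u')_i+\gamma_0 .
\]
In either case $V'\le2V_m+2\gamma_0$. Since $I_n$ is uniform and independent of
$u'$, inequality (\ref{ES}) and symmetry give
\begin{equation}\label{var}
\begin{split}
\Var V_m\le nE(V_m-V')^2&\le8E|\Gamma u'|^2+2m\gamma_0^2\\
&\le16\lambda_m(EV_m+\gamma_0)+2m\gamma_0^2 .
\end{split}
\end{equation}
By (\ref{basic}) this is $o(v_m^2)$, which proves (\ref{conc}). Applied to white
noise, for which $\Gamma$ is the identity and $v_m=m$, (\ref{conc}) also gives
\begin{equation}\label{squares}
\frac1m\sum_{i=1}^mu_i^2\to1\quad\text{in probability}.
\end{equation}

Now write $S_n=\sum_kb_k\zeta_k$ with $b_k=\sum_{i=1}^nu_ia_{i-k}$, so that
$\sum_kb_k^2=V_n$. For each fixed $L$,
\[
\sup_k|b_k|\le\max_{i\le n}u_i\sum_{l<L}|a_l|
+\Big(\sum_{i=1}^nu_i^2\Big)^{1/2}\Big(\sum_{l\ge L}a_l^2\Big)^{1/2}.
\]
From $E2^{w_1^{(n)}}\le e$ and a union bound, $\max_iu_i=O_P(\log n)$. Using
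(\ref{squares}), and letting first $n$ and then $L$ tend to infinity, we get
$\sup_k|b_k|=o_P(\sqrt n)$. Since $n=O(v_n)$, (\ref{conc}) yields
\[
\beta_n:=\sup_k|b_k|\big/\sqrt{V_n}\to0\quad\text{in probability-}P_w ,
\]
where $\beta_n:=1$ if $V_n=0$.

The rest is the usual proof of the CLT. Let $\varphi$ be the characteristic
function of $\zeta_1$. Then
$\eta(x):=\sup_{0<|y|\le x}y^{-2}|\varphi(y)-e^{-y^2/2}|\to0$ as
$x\downarrow0$. For $V_n>0$ and $s\ne0$, comparing two products factor by factor
gives
\[
\big|E_{X|w}e^{\mathrm isG_n}-e^{-s^2/2}\big|
\le\sum_k\Big|\varphi\Big(\frac{sb_k}{\sqrt{V_n}}\Big)
-e^{-s^2b_k^2/(2V_n)}\Big|
\le s^2\eta(|s|\beta_n).
\]
Every subsequence has a further subsequence along which $\beta_n\to0$ almost
surely. Along it, $P_{X|w}(G_n\le t)\to\Phi(t)$ almost surely by L\'evy's
theorem. This proves (\ref{cond}), and bounded convergence gives
(\ref{uncond}). $\square$

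\subsection*{Proof of Theorem \ref{thm2}}

We treat the two parts together, with $d=0$ in (A). The assumptions on the
$a_k$ are used only through the standard relations
\begin{equation}\label{growth}
\lambda_m=O(m^{2d}),\qquad v_m\sim Km^{1+2d}\quad\text{for some }K>0 .
\end{equation}
To check them, recall that $\sigma_m^2=\sum_{|h|<m}(m-|h|)\gamma_h$. In (A) the
$\gamma_h$ are absolutely summable, so $\sigma_m^2/m$ converges and
$K\ge(1-\theta)\gamma_0$. In (B), dominated convergence with the bound
$|a_k|\le\mathrm{const}\cdot(k+1)^{d-1}$ gives
\[
h^{1-2d}\gamma_h
=h^{2-2d}\int_0^\infty a_{\lfloor hx\rfloor}a_{\lfloor hx\rfloor+h}\,dx
\to C:=c^2\int_0^\infty\{x(1+x)\}^{d-1}dx ,
\]
whence $\lambda_m=O(m^{2d})$ and $\sigma_m^2\sim Cm^{1+2d}/\{d(1+2d)\}$.

The theorem will follow from the single statement
\begin{equation}\label{key}
\widehat V:=\sum_{i,j=1}^qu_iu_j\bar\gamma_{i-j}=v_q\,(1+o_P(1)).
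\end{equation}
Indeed, the expression in braces in (\ref{D}) equals
\[
\widehat V+q\bar\gamma_0\Big(\frac1n\sum_{j=1}^nu_j^2
-\frac1q\sum_{j=1}^qu_j^2\Big)=\widehat V+o_P(q),
\]
by (\ref{squares}) and $E\bar\gamma_0\le\gamma_0$. As $q=O(v_q)$ and
$(n/q)^{1+2d}v_q\sim v_n$, relations (\ref{key}) and (\ref{conc}) give
$D_n(d)/V_n\to1$ in probability. The same is true of $D_n(\hat d)/V_n$, because
$D_n(\hat d)=(n/q)^{2(\hat d-d)}D_n(d)$ and $(\hat d-d)\log n=o_P(1)$. Since
$G_n=O_P(1)$, either Studentized pivot $G_n^{stu}$ equals $G_n+o_P(1)$. Thus,
for each $\varepsilon>0$, the variable
$p_n:=P_{X|w}(|G_n^{stu}-G_n|>\varepsilon)$ has mean tending to zero, and
\[
P_{X|w}(G_n\le t-\varepsilon)-p_n\le P_{X|w}(G_n^{stu}\le t)
\le P_{X|w}(G_n\le t+\varepsilon)+p_n .
\]
Theorem \ref{thm1} then gives the conditional CLT, and bounded convergence the
unconditional one.

To prove (\ref{key}) we use the following law of large numbers. Let
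$Z_t=\sum_kg_{k-t}\zeta_k$, where $g\in\ell^2(\mathbb Z)$ is nonrandom, and let
$r_h=EZ_0Z_h$. For any set $\mathcal T$ of $N$ consecutive integers,
\begin{equation}\label{lln}
E\Big|\frac1N\sum_{t\in\mathcal T}Z_t^2-r_0\Big|
\le\delta_Nr_0+\Big(\frac{2r_0}N\sum_{|h|<N}|r_h|\Big)^{1/2},
\end{equation}
where $\delta_N:=E|N^{-1}\sum_{t=1}^N\zeta_t^2-1|\to0$ does not depend on $g$.
Both sides of (\ref{lln}) are continuous in $g\in\ell^2(\mathbb Z)$, so it is
enough to check it for finitely supported $g$. With
$B_{kl}:=N^{-1}\sum_{t\in\mathcal T}g_{k-t}g_{l-t}$,
\[
\frac1N\sum_{t\in\mathcal T}Z_t^2-r_0
=\sum_kg_k^2\,\frac1N\sum_{t\in\mathcal T}(\zeta_{k+t}^2-1)
+2\sum_{k<l}B_{kl}\zeta_k\zeta_l .
\]
The first term has $L^1$ norm at most $\delta_Nr_0$. The products
$\zeta_k\zeta_l$, $k<l$, are orthonormal, so the second term has second moment
at most
\[
2\sum_{k,l}B_{kl}^2=\frac2{N^2}\sum_{s,t\in\mathcal T}r_{s-t}^2
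\le\frac{2r_0}N\sum_{|h|<N}|r_h| .
\]
This proves (\ref{lln}).

We now write $\widehat V$ as an average of squares. Let $Y_i:=X_i-\bar X_n$ for
$1\le i\le n$ and $Y_i:=0$ otherwise. Take $\mathcal T=\{1-q,\dots,n-1\}$, so
that $N=n+q-1\sim n$, and set
\[
Z_t:=\sum_{j=1}^qu_jX_{t+j},\qquad \widehat Z_t:=\sum_{j=1}^qu_jY_{t+j}.
\]
For $1\le i,j\le q$ we have
$n\bar\gamma_{i-j}=\sum_{t\in\mathcal T}Y_{t+i}Y_{t+j}$, and therefore
\begin{equation}\label{identity}
\widehat V=\frac1n\sum_{t\in\mathcal T}\widehat Z_t^2 .
\end{equation}
The remaining errors are measured by $\rho_n:=q^2\lambda_{3n}/n$. By
(\ref{growth}),
\[
\rho_n/v_q=O\big((q/n)^{1-2d}\big)\to0 .
\]

Given the weights, $Z_t$ is of the form required in (\ref{lln}), with
$g_k=\sum_{j=1}^qu_ja_{j-k}$ and $r_h=\sum_{i,j=1}^qu_iu_j\gamma_{h+j-i}$. In
particular $r_0=V_q$, and $N^{-1}E\sum_{|h|<N}|r_h|\le\rho_n$ by (\ref{basic}).
Averaging (\ref{lln}) over the weights and using the Cauchy--Schwarz
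inequality, we get
\begin{equation}\label{one}
E\Big|\frac1N\sum_{t\in\mathcal T}Z_t^2-V_q\Big|
\le\delta_NEV_q+(2\rho_nEV_q)^{1/2}=o(v_q).
\end{equation}
Next, with $j$ ranging over $1,\dots,q$,
\[
Z_t-\widehat Z_t=\sum_{j:\,t+j\notin[1,n]}u_jX_{t+j}
+\bar X_n\sum_{j:\,t+j\in[1,n]}u_j .
\]
By (\ref{basic}), the two terms have second moments at most $q\lambda_q$ and
$q^2\lambda_n/n$, respectively. The first term vanishes for $0\le t\le n-q$,
that is, for all but $2q-2$ points of $\mathcal T$. Hence
\begin{equation}\label{two}
E\,\frac1N\sum_{t\in\mathcal T}(Z_t-\widehat Z_t)^2
\le2\Big(\frac{2q^2\lambda_q}N+\frac{q^2\lambda_n}n\Big)
\le6\rho_n=o(v_q).
\end{equation}

Consider the norm $\|x\|:=\{(Nv_q)^{-1}\sum_{t\in\mathcal T}x_t^2\}^{1/2}$. By
(\ref{one}) and (\ref{conc}), $\|Z\|\to1$ in probability. By (\ref{two}),
$\|Z-\widehat Z\|\to0$ in probability. So $\|\widehat Z\|\to1$ in probability,
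which by (\ref{identity}) and $N\sim n$ is (\ref{key}). $\square$

\subsection*{Proof of Corollary \ref{cor}}

With probability tending to one, $D_n(\hat d)>0$, and then $\sum_iu_i>0$. On
this event the interval contains $\mu$ exactly when
$|G_n^{stu}(\hat d)|\le z$. Now apply Theorem \ref{thm2}. $\square$

\subsection*{Proof of Theorem \ref{thm3}}

Since $\sum_i\tilde u_i=0$, we may again take $\mu=0$. Let
$\widetilde V_n:=\sum_{i,j=1}^n\tilde u_i\tilde u_j\gamma_{i-j}$. From
$E\tilde u_1^2=1-1/n$ and $E\tilde u_1\tilde u_2=-1/n$ we get
$E\widetilde V_n=n\gamma_0-\sigma_n^2/n\sim n\gamma_0$. One draw still changes
one weight by one unit, so (\ref{var}) holds for $\widetilde V_n$ with $m=n$.
Hence $\widetilde V_n/n\to\gamma_0$ in probability. As $|\tilde u_i|=u_i$, the
argument that follows (\ref{squares}) applies to
$b_k=\sum_i\tilde u_ia_{i-k}$ and gives the assertion for $T_n^*$.

Finally, (\ref{lln}) with $Z_t=X_t$, together with
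$E\bar X_n^2\le\lambda_n/n\to0$, shows that $\bar\gamma_0\to\gamma_0$ in
probability. By (\ref{squares}), $T_n^{*stu}=T_n^*+o_P(1)$, and we conclude as
in the proof of Theorem \ref{thm2}. $\square$

\end{document}
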